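\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Cn}{\mathcal C_n}
\newcommand{\Jn}{\mathcal J_n}
\newcommand{\D}{\Delta_i^n}

\title{A Short Pathwise Proof of the Separability of Diffusion and Jump\\ Components in High-Frequency CIR and CKLS Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that thresholding the standardized residuals of a CKLS jump--diffusion classifies every increment correctly with probability tending to one, the main theorem of Barick (2026). The proof uses one application of It\^o's formula, Taylor's formula and the Gaussian tail bound. It needs no extreme-value theory, time change, modulus of continuity or moment estimate, and it reaches the critical threshold $\sqrt{2\log n}$. Read literally, with an arbitrary consistent estimator and an arbitrary threshold $\sqrt{2\log n}+c_n$, $c_n\to\infty$, the original statement is false. We supply the missing conditions and show that they are necessary. For the minimum density power divergence estimator, for which the procedure was designed, we verify the condition on the estimator. That procedure is then consistent for every threshold from $\sqrt{2\log n}$ to $o(\sqrt n)$, and its maximal jump-free residual has the asserted Gumbel limit.
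\end{abstract}

\section{Introduction}

Mean-reverting stochastic differential equations are standard models for interest rates and volatility. Two of the most widely used are the square-root (CIR) process of \citet{cir} and its extension by \citet{ckls}, the CKLS process, whose volatility is a power of the current level. Abrupt market movements are represented by adding a jump component, and one must then decide which of the observed increments contain a jump. Over a step of length $\Delta_n$ the diffusion moves by about $\sqrt{\Delta_n}$, while a jump keeps its size. The difficulty is to control all $n$ increments at once.

The closest classical result is due to \citet[Theorem~3.1 of the arXiv version]{mancini}, who showed that a threshold eventually identifies exactly the intervals containing jumps. Her proof writes the martingale part as a time-changed Brownian motion and applies L\'evy's modulus of continuity. It allows very general coefficients, but on the standardized scale it requires a threshold of larger order than $\sqrt{\log n}$. Thresholds near $\sqrt{2\log n}$ come from the Gumbel test of \citet{lm}, studied further by \citet{pw} and surveyed by \citet{bibinger}. These works estimate the volatility nonparametrically and derive the limit law of the largest normalized increment.

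\citet{barick} proposed a parametric version of this test for the CKLS model, normalized by the minimum density power divergence estimator (MDPDE) of \citet{basu}. His main result, Theorem~3 there, is the consistency of the resulting classification. It is derived from a Gumbel limit theorem, which in turn rests on an It\^o--Taylor expansion of the residuals. The expansion is obtained for a single index. Its uniformity over all indices, which is the substance of the problem, is asserted without proof.

The present paper replaces this chain by one pathwise inequality. In the coordinate $F(x)=\int_1^x du/(\sigma u^\gamma)$ the noise is the Brownian motion itself, so no stochastic integral remains to be estimated. Taylor's formula then shows that each jump-free residual differs from the normalized Brownian increment $g_i$ by at most a path-dependent constant times $\sqrt{\Delta_n}(1+g_i^2)$. A union bound finishes the proof. The Gumbel law is not needed, although it follows from the same inequality in a few lines.

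The ingredients are classical. The change of variable is that of \citet{lamperti}, and its pathwise use is in the spirit of \citet{doss} and \citet{sussmann}; \citet{ns} use it in the numerical analysis of CIR-type equations. The union bound at level $\sqrt{2\log n}$ is the one behind the universal threshold of \citet{dj}. The intervals that do contain a jump are treated as in \citet{mancini}, with uniform continuity in place of L\'evy's modulus. Our contribution is to combine these into a complete elementary proof, and to determine the conditions under which the theorem is true. The second task cannot be avoided, because consistency of the estimators alone does not suffice for all the thresholds admitted in \citet{barick}.

Section~\ref{sec:background} describes the model and the robust estimator. Section~\ref{sec:test} states the results, with the three theorems numbered as in \citet{barick}. Section~\ref{sec:sharp} shows that the hypotheses are needed, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix; the whole proof of the main theorem is Section~\ref{app:main}.

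\section{Theoretical Background}\label{sec:background}

The CKLS jump--diffusion is the c\`adl\`ag solution of
\begin{equation}\label{eq:model}
dX_t=(\beta_1-\beta_2X_t)\,dt+\sigma X_t^\gamma\,dW_t+dJ_t,\qquad X_0>0.
\end{equation}
Here $\beta_1,\beta_2,\sigma>0$, the exponent $\gamma\in[1/2,1]$ is known, $W$ is a standard Brownian motion, and $J$ is a pure-jump process independent of $W$. As in Section~3 of \citet{barick}, the horizon $T$ is fixed and $X$ is observed at $t_i=i\Delta_n$, where $\Delta_n=T/n$. For any process $Y$ we write $\D Y=Y_{t_i}-Y_{t_{i-1}}$.

\begin{assumption}\label{ass:path}
Almost surely, $J$ is a step function with finitely many jumps on $[0,T]$, and $\inf_{t\le T}X_t>0$.
\end{assumption}

Both conditions are implicit in \citet{barick}, where jumps have non-vanishing size and residuals are divided by $X^\gamma$. Section~\ref{sec:sharp} shows that neither can be omitted. The diffusion cannot reach zero if $\gamma>1/2$, or if $\gamma=1/2$ and $2\beta_1\ge\sigma^2$ \citep{ap}. In these cases positivity only requires that no jump lands in $(-\infty,0]$. No further restriction is placed on the jump times or sizes.

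\begin{assumption}\label{ass:est}
The estimators satisfy $\hat\beta_{1n}=O_p(1)$, $\hat\beta_{2n}=O_p(1)$ and $\hat\sigma_n\xrightarrow{P}\sigma$.
\end{assumption}

This is weaker than the consistency of all three estimators assumed in \citet{barick}. The difference matters, since the drift cannot be estimated consistently on a fixed horizon. Throughout we work on the event $\{\hat\sigma_n>0\}$, whose probability tends to one.

\subsection{The Minimum Density Power Divergence Estimator}

Let $f_s$ be the $\mathcal N(0,s^2)$ density and fix $\alpha>0$. For $b=(b_1,b_2)$ put
\[
r_i(b)=\frac{\D X-(b_1-b_2X_{t_{i-1}})\Delta_n}{X_{t_{i-1}}^\gamma\sqrt{\Delta_n}},
\qquad
\psi(r,s)=\int f_s^{1+\alpha}-\Bigl(1+\frac1\alpha\Bigr)f_s(r)^\alpha .
\]
The MDPDE $(\hat\beta_{1n}^\alpha,\hat\beta_{2n}^\alpha,\hat\sigma_n^\alpha)$ is any measurable minimizer of
\[
H_n(b,s)=\frac1n\sum_{i=1}^n\psi\bigl(r_i(b),s\bigr)
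\]
over a compact set $\Theta\subset\mathbb R^2\times(0,\infty)$ containing the true parameter. Estimators of this type were studied by \citet{ls} for ergodic diffusions. \citet{em} obtained the rate $\sqrt n$ in the presence of jumps, under moment and nondegeneracy conditions. A much cruder rate is enough here, and we prove it directly.

\section{The Test for Jumps}\label{sec:test}

The test statistic is the standardized residual
\[
Z_{i,n}=\frac{\D X-(\hat\beta_{1n}-\hat\beta_{2n}X_{t_{i-1}})\Delta_n}{\hat\sigma_nX_{t_{i-1}}^\gamma\sqrt{\Delta_n}},\qquad 1\le i\le n.
\]
For a threshold $\xi_n$, the sets of jump-free, jump and flagged indices are
\[
\Cn=\{i:\D J=0\},\qquad \Jn=\{i:\D J\ne0\},\qquad \hat{\mathcal J}_n=\{i:|Z_{i,n}|>\xi_n\}.
\]
We abbreviate
\[
g_i=\frac{\D W}{\sqrt{\Delta_n}},\qquad \rho_n=\frac{\hat\sigma_n}{\sigma},\qquad \ell_n=\sqrt{2\log n},\qquad M_n=\max_{i\in\Cn}|Z_{i,n}|,
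\]
with $\max\emptyset=0$ and $\min\emptyset=\infty$. For each $n$, the $g_i$ are independent standard normal variables.

The first theorem describes all the residuals simultaneously.

\begin{theorem}\label{thm:expansion}
Under Assumptions~\ref{ass:path} and~\ref{ass:est},
\begin{equation}\label{eq:cont}
\max_{i\in\Cn}|\rho_nZ_{i,n}-g_i|=O_p\Bigl(\frac{\log n}{\sqrt n}\Bigr),
\end{equation}
and there is a random variable $\kappa>0$ such that
\begin{equation}\label{eq:jump}
\Pr\Bigl(\min_{i\in\Jn}|Z_{i,n}|\ge\kappa\sqrt n\Bigr)\to1.
\end{equation}
\end{theorem}

The error in \eqref{eq:cont} is small enough to transfer the limit law of Gaussian maxima to the residuals.

\begin{theorem}\label{thm:gumbel}
Let $a_n=\ell_n-(\log\log n+\log\pi)/(2\ell_n)$ and $b_n=1/\ell_n$, and let $\Lambda$ be a standard Gumbel variable. Under Assumptions~\ref{ass:path} and~\ref{ass:est},
\[
\frac{\rho_nM_n-a_n}{b_n}\Rightarrow\Lambda .
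\]
Moreover, $M_n=\ell_n+O_p(1)$ if and only if $\hat\sigma_n-\sigma=O_p(1/\sqrt{\log n})$. If $\hat\sigma_n-\sigma=o_p(1/\log n)$, then $(M_n-a_n)/b_n\Rightarrow\Lambda$.
\end{theorem}

The main theorem follows from Theorem~\ref{thm:expansion} alone. Its proof uses neither Theorem~\ref{thm:gumbel} nor the independence of $J$ and $W$.

\begin{theorem}[Consistency of jump detection]\label{thm:main}
Let Assumptions~\ref{ass:path} and~\ref{ass:est} hold. Suppose that $\xi_n=o(\sqrt n)$ and
\begin{equation}\label{eq:T}
\Pr\bigl(\rho_n\xi_n\ge\ell_n-1/\ell_n\bigr)\to1.
\end{equation}
Then
\begin{equation}\label{eq:sep}
\Pr\Bigl(\max_{i\in\Cn}|Z_{i,n}|<\xi_n<\min_{i\in\Jn}|Z_{i,n}|\Bigr)\to1,
\qquad\text{and hence}\qquad \Pr(\hat{\mathcal J}_n=\Jn)\to1.
\end{equation}
For $\xi_n=\sqrt{2\log n}+c_n$, condition \eqref{eq:T} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\liminf c_n/\sqrt{\log n}>0$, with no rate required of $\hat\sigma_n$;
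\item[(b)] $c_n\to\infty$ and $(\sigma-\hat\sigma_n)^+=O_p(1/\sqrt{\log n})$;
\item[(c)] $c_n\ge0$ and $(\sigma-\hat\sigma_n)^+=o_p(1/\log n)$.
\end{enumerate}
\end{theorem}

The statement in \citet{barick} involves a consistent estimator and a sequence $c_n\to\infty$. Case~(a) keeps the estimator arbitrary, and case~(b) lets $c_n$ diverge arbitrarily slowly. Proposition~\ref{prop:sharp} below shows that one cannot have both, and that each case is optimal. Case~(c) with $c_n=0$ is the separation at level $\sqrt{2\log n}$ asserted in Corollary~1 of that paper.

For the robust procedure, no hypothesis on the estimator remains.

\begin{corollary}\label{cor:mdpde}
Under Assumption~\ref{ass:path}, $\hat\sigma_n^\alpha-\sigma=O_p(n^{-1/4}\sqrt{\log n})$ for every $\alpha>0$. Consequently, the residuals built from the MDPDE satisfy $(M_n-a_n)/b_n\Rightarrow\Lambda$, and \eqref{eq:sep} holds whenever $\sqrt{2\log n}\le\xi_n=o(\sqrt n)$.
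\end{corollary}

\section{Sharpness of the Conditions}\label{sec:sharp}

Underestimating $\sigma$ by a small fraction $\eta$ raises the largest jump-free residual by about $\eta\ell_n$, and the margin $c_n$ has to absorb this increase. For instance, take $c_n=\log\log n$ and the consistent sequence $\hat\sigma_n=\sigma(\ell_n-1)/(\ell_n+c_n)$. Then $\rho_n\xi_n=\ell_n-1$, whereas $\rho_nM_n=\ell_n+o_p(1)$ by Theorem~\ref{thm:gumbel}. A false detection therefore occurs with probability tending to one. Similarly, $\hat\sigma_n=\sigma(1+1/\log n)$ gives $(M_n-a_n)/b_n\Rightarrow\Lambda-2$. Thus Theorems~2 and~3 of \citet{barick} do not hold under consistency alone. By Corollary~\ref{cor:mdpde}, both examples persist if the factor $\sigma$ is replaced by the statistic $\hat\sigma_n^\alpha$.

More precisely, the conditions in (a) and (b) and the upper bound on $\xi_n$ are all necessary.

\begin{proposition}\label{prop:sharp}
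Let Assumptions~\ref{ass:path} and~\ref{ass:est} hold, and consider thresholds $\xi_n=\ell_n+c_n$ with $c_n\ge0$.
\begin{enumerate}
\item[(i)] If $\liminf c_n/\sqrt{\log n}=0$, then $\Pr(\hat{\mathcal J}_n=\Jn)\not\to1$ for some consistent $\hat\sigma_n$.
\item[(ii)] If $(\sigma-\hat\sigma_n)^+$ is not $O_p(1/\sqrt{\log n})$, then $\Pr(\hat{\mathcal J}_n=\Jn)\not\to1$ for some $c_n\to\infty$ with $c_n\le\ell_n$.
\item[(iii)] If $\xi_n$ is not $o(\sqrt n)$ and the diffusion cannot reach zero, then $\Pr(\hat{\mathcal J}_n=\Jn)\not\to1$ for some $J$ with a single jump, even when the true parameters are used.
\end{enumerate}
\end{proposition}

The next two examples concern Assumption~\ref{ass:path}. In both, $Z_{i,n}$ is computed with the true parameters.

\begin{example}[Infinitely many jumps]
Let $J$ be a gamma subordinator. Every index then lies in $\Jn$. However, $Z_{1,n}=O_p(1)$, because $\mathbb EJ_{\Delta_n}=O(\Delta_n)$ and $\Delta_1^n(X-J)=O_p(\sqrt{\Delta_n})$. Any threshold $\xi_n\to\infty$ misclassifies the first increment with probability tending to one.
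\end{example}

\begin{example}[Attainable boundary]
Let $X=V^2$, where $dV_t=-\frac12\beta_2V_t\,dt+dB_t$, $V_0=1$, and $B$ is a Brownian motion. Then $X$ solves \eqref{eq:model} with $\gamma=1/2$, $\beta_1=1$, $\sigma=2$ and $J=0$. Let $S$ count the indices $j\in[n/2,n)$ with $|V_{t_j}|\le n^{-3/4}$. The Gaussian transition densities give constants $c,C,C'>0$ such that
\[
\mathbb ES\ge cn^{1/4},\qquad
\mathbb ES^2\le Cn^{1/4}+Cn^{-3/2}\sum_{j<k<n}\sqrt{\frac{n}{k-j}}\le C'n^{1/2}.
\]
Hence $\Pr(S>0)\ge c^2/C'$. At the first such index $j$, the Markov property shows that $\zeta_n=V_{t_{j+1}}/\sqrt{\Delta_n}$ is asymptotically standard normal given $S>0$, and
$|Z_{j+1,n}|\ge\frac12\sqrt T\,n^{1/4}\,|\zeta_n^2-1+o(1)|$.
So for every $\xi_n=o(n^{1/4})$, the probability of a false detection stays bounded away from zero.
\end{example}

The detection theorems of \citet{barick} are stated for a fixed horizon, but the simulations there use $\gamma=0.7$ and $\Delta_n=n^{-0.55}$, so that $n\Delta_n\to\infty$. As a supplement, we record one setting with such a design to which the same proof applies.

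\begin{proposition}\label{prop:long}
Let $1/2<\gamma<1$, let $X_0$ be constant, and let $\Delta_n=n^{-a}$ with $0<a<1$. Let $J$ be compound Poisson, with jump sizes that are at least some $\delta>0$ and have moments of all orders. If Assumption~\ref{ass:est} and \eqref{eq:T} hold and $\xi_n=O(\log n)$, then \eqref{eq:sep} holds.
\end{proposition}

\section{Conclusion}\label{sec:concl}

Between jumps, the Lamperti transform of a CKLS path is a Brownian path plus a Lipschitz function. This fact and the Gaussian tail bound suffice for exact classification of the increments, down to the threshold $\sqrt{2\log n}$. The drift estimates need only be bounded in probability, and the scale estimate needs at most a logarithmic rate, which the MDPDE attains. The argument relies on the volatility being a smooth function of a scalar state. It does not replace the nonparametric theory for general stochastic volatility.

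\appendix
\section{Appendix}
\numberwithin{equation}{section}
\setcounter{equation}{0}

\subsection{Proof of the Main Theorem}\label{app:main}

Let $G_n=\max_{i\le n}|g_i|$ and $u=\ell_n-2/\ell_n$, with $n\ge3$. Since $u^2/2\ge\log n-2$, the Gaussian tail bound gives
\begin{equation}\label{eq:union}
\Pr(G_n>\ell_n-2/\ell_n)\le\frac{n\,e^{-u^2/2}}{u}\le\frac{e^2}{u}\to0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Let $F(x)=\int_1^x dv/(\sigma v^\gamma)$. By It\^o's formula, almost surely for all $t\le T$,
\begin{equation}\label{eq:ito}
F(X_t)=F(X_0)+W_t+\int_0^t\mu(X_s)\,ds+\sum_{0<s\le t}\bigl\{F(X_s)-F(X_{s-})\bigr\},
\end{equation}
where $\mu(x)=(\beta_1-\beta_2x)/(\sigma x^\gamma)-\gamma\sigma x^{\gamma-1}/2$.

Now fix a path. It stays in $[1/R,R]$, where $R=\sup_{t\le T}\max(X_t,1/X_t)<\infty$. Write $K$ for finite constants that depend only on $R$, $T$ and the parameters. Take $n$ so large that each interval $(t_{i-1},t_i]$ contains at most one jump; those with $i\in\Cn$ then contain none. Put $U_i=F'(X_{t_{i-1}})\,\D X/\sqrt{\Delta_n}$. By the definition of $Z_{i,n}$,
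\begin{equation}\label{eq:drift}
\max_{i\le n}|\rho_nZ_{i,n}-U_i|\le K\sqrt{\Delta_n}\,\bigl(|\hat\beta_{1n}|+|\hat\beta_{2n}|\bigr).
\end{equation}

\emph{Intervals without a jump.} On $[1/R,R]$, the function $F''$ is bounded and $F'$ is bounded away from zero. Taylor's formula and the mean value theorem therefore give, for $x,y$ in this interval,
\begin{equation}\label{eq:taylor}
\bigl|F'(x)(y-x)-\{F(y)-F(x)\}\bigr|\le K\{F(y)-F(x)\}^2 .
\end{equation}
Take $x=X_{t_{i-1}}$ and $y=X_{t_i}$ with $i\in\Cn$. Then $F'(x)(y-x)=\sqrt{\Delta_n}\,U_i$, while \eqref{eq:ito} shows that $F(y)-F(x)$ is within $K\Delta_n$ of $\sqrt{\Delta_n}\,g_i$. Hence
\begin{equation}\label{eq:key}
|U_i-g_i|\le K\sqrt{\Delta_n}\,(1+g_i^2)\qquad\text{for all }i\in\Cn .
\end{equation}
Together with \eqref{eq:union} and \eqref{eq:drift}, this proves \eqref{eq:cont}.

\emph{Intervals with a jump.} Let $\delta>0$ be the smallest absolute jump size of the path, with $\delta=1$ if there is no jump. The function $X-J$ is uniformly continuous on $[0,T]$. So for large $n$, every $i\in\Jn$ satisfies $|\D X|\ge\delta/2$, and thus $|U_i|\ge2\kappa\sqrt n$ with $\kappa=\delta/(4\sigma R\sqrt T)$. Now \eqref{eq:jump} follows from \eqref{eq:drift} and $\rho_n\xrightarrow{P}1$.
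\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:cont}, \eqref{eq:union} and \eqref{eq:T}, in this order, with probability tending to one
\[
\rho_nM_n<G_n+1/\ell_n\le\ell_n-1/\ell_n\le\rho_n\xi_n .
\]
By \eqref{eq:jump} and $\xi_n=o(\sqrt n)$, with probability tending to one $\xi_n<\kappa\sqrt n\le\min_{i\in\Jn}|Z_{i,n}|$. This is \eqref{eq:sep}.

For the three cases, note that $\rho_n\xi_n-\ell_n\ge\rho_nc_n-(1-\rho_n)^+\ell_n$. The subtracted term is $o_p(c_n)$ in cases (a) and (b), and $o_p(1/\ell_n)$ in case (c). Each gives \eqref{eq:T}.
\end{proof}

\subsection{The Gumbel Limit and the Robust Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:gumbel}]
The index at which $G_n$ is attained is uniform on $\{1,\dots,n\}$ and independent of $J$. It lies in $\Jn$ with probability $\mathbb E(|\Jn|/n)$, which tends to zero by bounded convergence. So \eqref{eq:cont} gives $\rho_nM_n=G_n+o_p(b_n)$.

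For $u=a_n+b_nx$ we have $u^2/2=\log n-\frac12\log(\pi\log n)+x+o(1)$. Therefore
\[
n\Pr(|g_1|>u)\sim n\sqrt{2/\pi}\;e^{-u^2/2}/u\to e^{-x},
\]
and $\Pr(G_n\le u)\to\exp(-e^{-x})$. This proves the first assertion, and in particular $\rho_nM_n=\ell_n+o_p(1)$. The other two follow from $M_n-\rho_nM_n=(1-\rho_n)\ell_n(1+o_p(1))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mdpde}]
Put $\varepsilon_n=\log n/\sqrt n$, and choose a compact interval $I\subset(0,\infty)$ with $\Theta\subset\mathbb R^2\times I$. Inequality \eqref{eq:key} involves no estimator, and $|r_i(b)-\sigma U_i|\le K\sqrt{\Delta_n}(|b_1|+|b_2|)$. Hence $\max_{i\in\Cn}|r_i(b)-\sigma g_i|=O_p(\varepsilon_n)$ uniformly on $\Theta$. The function $\psi$ and its first derivatives are bounded on $\mathbb R\times I$, and $|\Jn|=O_p(1)$. It follows that
\[
\sup_{(b,s)\in\Theta}\Bigl|H_n(b,s)-\frac1n\sum_{i=1}^n\psi(\sigma g_i,s)\Bigr|=O_p(\varepsilon_n).
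\]

Let $h(s)=\mathbb E\psi(\sigma g_1,s)$ and $D_n(s)=n^{-1}\sum_i\psi(\sigma g_i,s)-h(s)$. Both $D_n(s)$ and $D_n'(s)$ are averages of independent, centered, uniformly bounded variables, so
\[
\mathbb E\sup_I|D_n|\le\mathbb E|D_n(\sigma)|+\int_I\mathbb E|D_n'(s)|\,ds=O(n^{-1/2}).
\]
Comparing the minimizer with the true parameter now gives $h(\hat\sigma_n^\alpha)-h(\sigma)\le2\sup_\Theta|H_n-h|=O_p(\varepsilon_n)$.

By Young's inequality,
\[
h(s)-h(\sigma)=\int\Bigl\{f_s^{1+\alpha}-\Bigl(1+\frac1\alpha\Bigr)f_s^\alpha f_\sigma+\frac1\alpha f_\sigma^{1+\alpha}\Bigr\}>0\qquad(s\ne\sigma).
\]
Also $h'(\sigma)=0$ and $h''(\sigma)=(1+\alpha)\int f_\sigma^{\alpha-1}(\partial_\sigma f_\sigma)^2>0$. By compactness, $h(s)-h(\sigma)\ge c(s-\sigma)^2$ on $I$ for some $c>0$. Thus $(\hat\sigma_n^\alpha-\sigma)^2=O_p(\varepsilon_n)$, which is the stated rate. The drift estimates are bounded because $\Theta$ is compact, so Theorem~\ref{thm:gumbel} and case (c) of Theorem~\ref{thm:main} apply.
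\end{proof}

\subsection{Proofs for Section~\ref{sec:sharp}}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Since $\rho_nM_n=\ell_n+o_p(1)$, the probability of a false detection satisfies
\begin{equation}\label{eq:lower}
\Pr(M_n>\xi_n)\ge\Pr(\rho_n\xi_n\le\ell_n-1)-o(1).
\end{equation}

(i) Along a subsequence with $c_n/\ell_n\to0$, set $\hat\sigma_n=\sigma(\ell_n-1)/\xi_n$, and set $\hat\sigma_n=\sigma$ for all other $n$. This sequence is consistent, and the right side of \eqref{eq:lower} tends to one along the subsequence.

(ii) There are $\eta>0$ and increasing integers $n_k\ge e^{k^2}$ such that the event $(1-\rho_{n_k})\ell_{n_k}>k+1$ has probability at least $\eta$. Let $c_n=k$ for $n_k\le n<n_{k+1}$, and $c_n=0$ for $n<n_1$. On that event $\rho_{n_k}\xi_{n_k}\le\ell_{n_k}-1$, so \eqref{eq:lower} applies.

(iii) Suppose that $\xi_n\ge\varepsilon\sqrt n$ along a subsequence, and let $J$ have one jump, of size $y>0$, at time $T/2$. For the index $i$ of that jump, $Z_{i,n}/\sqrt n\to y/(\sigma\sqrt T\,X_{T/2-}^\gamma)$ almost surely. The variable $X_{T/2-}$ does not depend on $y$. For small $y$ the limit is therefore below $\varepsilon$ with positive probability, and on that event the jump is eventually missed along the subsequence.
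\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
Let $R=n^{a/20}$, fix an integer $p>20/a$, and put $Q(x)=x^p+x^{-p}$. With $\lambda$ the jump intensity and $Y$ a jump size, the generator of $X$ gives
\[
\mathcal LQ(x)=(\beta_1-\beta_2x)Q'(x)+\tfrac12\sigma^2x^{2\gamma}Q''(x)+\lambda\,\mathbb E\{Q(x+Y)-Q(x)\}.
\]
Because $1/2<\gamma<1$, the leading term is $-p\beta_2x^p$ at infinity and $-p\beta_1x^{-p-1}$ at zero. Hence $\mathcal LQ\le C$, where $C$ denotes constants independent of $n$. By Dynkin's formula, $X$ leaves $[1/R,R]$ by time $n\Delta_n$ with probability at most $(Q(X_0)+Cn)/R^p$, which tends to zero.

Work on the event that $X$ stays in $[1/R,R]$ and $G_n\le\ell_n$. On this interval,
\[
\frac1{\sigma R}\le F'\le\frac R\sigma,\qquad |F''|\le\frac{R^2}\sigma,\qquad |\mu|\le CR .
\]
So \eqref{eq:drift} holds with $K=CR$, and \eqref{eq:taylor} holds with $K=CR^4$. Since all jumps are positive, intervals with $i\in\Cn$ contain none, and \eqref{eq:key} holds with $K=CR^6$. Thus
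\[
\max_{i\in\Cn}|\rho_nZ_{i,n}-g_i|=O_p(n^{-a/5}\log n)=o_p(1/\ell_n).
\]
For $i\in\Jn$ and large $n$, \eqref{eq:ito} gives
\[
\D F(X)\ge\frac{\delta}{\sigma R}-\ell_n\sqrt{\Delta_n}-CR\Delta_n\ge\frac{\delta}{2\sigma R}.
\]
Hence $U_i\ge\delta/(2\sigma R^3\sqrt{\Delta_n})=\delta n^{7a/20}/(2\sigma)$, which is of larger order than $\xi_n$. The proof of Theorem~\ref{thm:main} now applies, with these two bounds in place of \eqref{eq:cont} and \eqref{eq:jump}.
\end{proof}

\end{document}
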